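\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RF}{\mathrm{RF}}
\newcommand{\diag}{\operatorname{diag}}

\title{The exact price of continuity:\\
$d$ self-sustained values cost $2d+3$ active units\\
in symmetric networks with output $x/(1+x)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

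\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{PS2026} found that wider excitation makes the items stored in a recurrent network more nearly continuous, that it raises their cost to 15--29 active units each, and that even such items remain locked to the lattice. We determine the least cost of exact continuity in their equations, keeping symmetric weights, the thresholded output $x/(1+x)$ and the absence of excitatory input during the delay, but leaving the weights otherwise free. Every $d$-dimensional continuum of stable equilibria contains a state with at least $2d+3$ active units. The bound is attained for every $d$, by $d$ arbitrarily large rings that share three further units. One continuous value therefore costs exactly five units. We also construct networks with local connections and positive tonic inhibition that hold any number of well-separated items on a silent background, each at an arbitrary real position and with no energy barrier between positions. An item then uses at most ten units on a ring of identical four-unit columns, or at most twenty scattered units if weights may depend on distance alone. The constructions require tuned weights. The original Gaussian family, in contrast, has finitely many equilibria at every rational setting of its parameters.
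\end{abstract}

\section{Introduction}\label{sec:intro}

A remembered location or orientation can take a continuum of values, but the circuit that holds it has finitely many neurons. Bump-attractor models represent the value by the position of a patch of persistent activity \citep{Amari1977,Compte2000}. In a homogeneous neural field every position is an equilibrium. On a finite lattice the patch usually settles at one of finitely many positions, and the stored value is rounded accordingly.

\citet{PS2026} examined this tension in an on-centre off-surround (OCOS) network with saturating units. With narrow excitation, an item is one active unit. With wide excitation, it can occupy 15 or 29 units and has a soft translation mode, although it is still locked to the lattice. They read the additional units as the price of continuity, and related the remaining locking to the margin by which an edge unit lies below threshold. Their comparison follows one family of Gaussian kernels. It leaves open how much of the price belongs to that family, and how much must be paid by any network built from the same units.

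Exact continuity is known to be possible in small networks of other kinds. Linear networks have line attractors \citep{Seung1996}, and so do mutually inhibiting populations whose nullclines are made to coincide \citep{Machens2005,MachensBrody2008}. Closest to our question, \citet{Noorman2024} showed that a handful of threshold-linear neurons form an exact ring attractor when excitation is suitably tuned. More recently, \citet{Kunin2026} reported continuous families of fixed points in finite circuits with a rectified quadratic nonlinearity. The last two results use units that do not saturate, and saturation matters for working memory, where items must sustain themselves while the rest of the network stays quiet. In a symmetric threshold-linear network with tonic inhibition $\theta>0$, every active equilibrium satisfies $y^\top(I-W)y=-\theta\sum_iy_i<0$, so none is a minimum of the energy. We know of no earlier sharp bound on the size of a self-sustained continuous memory with saturating units, and of no exact multi-item construction in that setting.

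We keep the equations of \citet{PS2026}, allow arbitrary symmetric weights, and obtain three results.
\begin{enumerate}[leftmargin=*]
\item \textbf{A lower bound for all symmetric weights} (Theorem~\ref{thm:lower}). Without excitatory input, a $d$-dimensional continuum of stable equilibria needs $2d+3$ simultaneously active units, however large the network and its weights.
\item \textbf{A matching construction} (Theorem~\ref{thm:torus}). There are networks that hold $d$ angles with $2d+3$ active units. If constant excitatory input is allowed, the optimum is exactly $2d$ (Corollary~\ref{cor:input}).
\item \textbf{Many freely placed items with local connections} (Theorem~\ref{thm:local}). With positive tonic inhibition, at most ten units per item suffice to remove lattice locking altogether on a ring of identical columns. Twenty suffice on a plain ring (Corollary~\ref{cor:kernel}).
\end{enumerate}

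The lower bound rests on two quantities that must stay constant as a memory moves. The constructions keep them constant by design. Section~\ref{sec:discussion} considers what this means for the interpretation of locking.

\section{Model}\label{sec:model}

\subsection{The network during the delay}

We study $N$ rate units without cues or noise:
\begin{equation}\label{eq:model}
\dot x_i=-x_i+\sum_jW_{ij}F(x_j)-\theta,\qquad
F(x)=\begin{cases}x/(1+x),&x>0,\\0,&x\le0.\end{cases}
\end{equation}
Here $W$ is symmetric and, unless stated otherwise, $\theta\ge0$. This is equation (1) of \citet{PS2026}, with the leak set to one by rescaling time, $W$ and $\theta$. A unit is \emph{active} when $x_i>0$. We write
\[
y_i=F(x_i),\qquad z_i=1-y_i,\qquad \kappa=1-\theta\le1,
\]
so that $z_i=1/(1+x_i)$ on the active set $\A$. If $\theta>0$, the silent state $x=-\theta\one$ is asymptotically stable.

Their energy, a Cohen--Grossberg function \citep{CohenGrossberg1983}, depends only on the outputs:
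\begin{equation}\label{eq:energy}
\E(y)=\sum_i\big(-\ln z_i-\kappa y_i\big)-\tfrac12y^\top Wy,\qquad y\in[0,1)^N .
\end{equation}
For an active unit $\partial\E/\partial y_i=-\dot x_i$, and the Hessian on the active set is $H=\diag(z_i^{-2})-W_{\A\A}$.

\subsection{Continuous memories and their cost}

A \emph{$d$-dimensional continuum} is the image of a continuous injective map from $[0,1]^d$ into the equilibria. Its \emph{cost} is the largest number of units active in any one of its states. Displacements along a continuum do not decay, so \emph{stable} will mean Lyapunov stable. A set of stable equilibria is \emph{attracting} if each of its points has a neighbourhood from which every trajectory converges to a point of the set.

\section{Theory of exact continuity}\label{sec:theory}

We first establish what no choice of symmetric weights can achieve. All proofs are collected in Appendix~\ref{app:proofs}.

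\subsection{Stability when the Hessian is singular}

The Hessian test of \citet{PS2026} is inconclusive when $H$ is singular or a unit is at threshold. Both happen along the continua we construct. The following replacement adapts a standard argument for analytic gradient systems \citep{AbsilKurdyka2006}.

\begin{lemma}[Energy test]\label{lem:stab}
Let $W$ be symmetric and $\theta$ any real number.
\begin{enumerate}[label=(\alph*)]
\item If $y^*$ is a local minimum of $\E$ on $[0,1)^N$, strict or not, then $x^*=Wy^*-\theta\one$ is a stable equilibrium with output $y^*$. Trajectories starting close enough to $x^*$ converge to nearby equilibria of the same energy.
\item At every stable equilibrium, $H\succeq0$.
\end{enumerate}
\end{lemma}

\subsection{The Gaussian family}

The family of \citet{PS2026} lives on a ring with distances $d_{ij}$ and has weights
\begin{equation}\label{eq:gauss}
W_{ij}=\alpha\,\frac{e^{-d_{ij}^2/2\sigma_e^2}}{\sum_le^{-d_{il}^2/2\sigma_e^2}}-\beta_0(1-\delta_{ij})\,e^{-d_{ij}^2/2\RF^2},
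\end{equation}
where the first term is read as $\alpha\delta_{ij}$ when $\sigma_e=0$.

\begin{proposition}[Finitely many equilibria]\label{prop:gauss}
If every principal minor of $W$ is non-zero, then \eqref{eq:model} has finitely many equilibria. This holds for \eqref{eq:gauss}, at every ring size, whenever $\alpha>0$, $\beta_0$, $\sigma_e\ge0$ and $\RF>0$ are rational.
\end{proposition}

Thus no rational setting gives exact continuity, however wide the excitation. The same condition on principal minors gives finiteness in multiplicative inverse eigenvalue problems \citep{Friedland1975}.

\subsection{The lower bound}

\begin{theorem}[Least cost of continuity]\label{thm:lower}
Let $W$ be any symmetric matrix, $\theta\ge0$ and $d\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Every $d$-dimensional continuum of equilibria of \eqref{eq:model} has cost at least $2d+2$.
\item If all its states are stable, its cost is at least $2d+3$.
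\end{enumerate}
\end{theorem}

The energy is constant along a continuum. At an equilibrium it is the sum of a logarithmic and a rational term, and the equilibrium equations are algebraic. The two terms must therefore be constant separately. Within a fixed active set, the memory conserves both
\begin{equation}\label{eq:conserved}
f=\prod_{i\in\A}\frac1{z_i}\qquad\text{and}\qquad h=\sum_{i\in\A}\Big(\frac1{z_i}-\kappa z_i\Big).
\end{equation}
In the coordinates $\ln z_i$, the function $\ln f$ is linear and $h$ is strictly convex. The continuum must consequently bend in every direction, and symmetric weights need $2d+2$ varying units to accommodate the bending. With exactly that many, the units are forced into pairs with constant products $z_iz_j$. A state made only of such pairs turns out to be a saddle.

\section{Results: networks without lattice locking}\label{sec:results}

\subsection{Two units can exchange activity freely}

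Suppose that two units inhibit each other with strength $\beta>1$ and that each receives a net drive $\beta-1$ from elsewhere. While both are active, their two equilibrium equations reduce to the same relation, $(1+x_1)(1+x_2)=\beta$. This is the coinciding-nullcline mechanism of \citet{Machens2005}, which the output $x/(1+x)$ realises exactly. We use it through an inequality.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
Let $G$ be a finite set of units and $\beta>1$. Put $Z_G=\prod_{i\in G}z_i$ and $\psi(t)=t-1-\ln t\ge0$. Then
\[
R_\beta(G):=\sum_{i\in G}(-\ln z_i-\beta y_i)+\beta\sum_{\{i,j\}\subset G}y_iy_j\ \ge\ 1-\beta+\ln\beta+\psi(\beta Z_G),
\]
where the second sum is over unordered pairs of distinct units. Equality holds if at most two units of $G$ are active.
\end{lemma}

An energy bound attained along a whole family of states is also the device that removes the lattice barrier from the discrete kinks of \citet{SpeightWard1994}. Here the difficulty is to generate the drive $\beta-1$ within the network. Since the weights are symmetric, whatever drives the pair is also affected by it, and the pair's total output changes during the exchange.

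\subsection{The lower bound is attained in every dimension}

\begin{theorem}[An optimal store for $d$ angles]\label{thm:torus}
Let $d\ge1$, $M\ge4$ and $\theta\ge0$. There is a symmetric network \eqref{eq:model}, made of $d$ rings of $M$ units and three shared units, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Its weights are invariant under rotation of each ring, and their magnitudes are bounded independently of $M$.
\item It has an attracting $d$-torus of stable equilibria of equal energy. Each ring independently holds a position $i+t$, with $i$ an integer modulo $M$ and $0\le t\le1$, as
\[
x_i=4^{1-t}-1,\qquad x_{i+1}=4^t-1,
\]
with its other units inactive.
\end{enumerate}
The least cost of a $d$-dimensional continuum of stable equilibria is therefore exactly $2d+3$.
\end{theorem}

Two of the shared units form a further exchanging pair, which offsets the changes in the rings' total output. The third then sees a constant input and supplies a constant drive. Each ring's total output stays between $3/4$ and $1$.

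\begin{corollary}[The cost of self-sustained activity]\label{cor:input}
If $-\theta$ in \eqref{eq:model} is replaced by arbitrary constant inputs $I_i$, with $W$ still symmetric, the least cost of a $d$-dimensional continuum of stable equilibria is exactly $2d$.
\end{corollary}

Doing without excitatory input thus costs three units, whatever the number of values stored.

\subsection{Local connections can hold many continuous items}

The network of Theorem~\ref{thm:torus} has one ring per value and relies on shared units. A working-memory map should instead hold a variable number of items on one ring, and should be silent wherever no item is stored. Each item must then carry its supporting units along with it.

\begin{theorem}[Freely placed items]\label{thm:local}
Let $\theta>0$. There are symmetric weights on a chain of four-unit columns, invariant under a shift by one column and zero beyond six columns, and a continuous injective family of output patterns $y(s)$, $s\in\R$, with the following properties.
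\begin{enumerate}[label=(\alph*)]
\item The pattern $y(s)$ has at most ten active units, all in columns $\lfloor s\rfloor-3,\dots,\lfloor s\rfloor$. Shifting it by one column gives $y(s+1)$.
\item Close the chain into a ring of $M\ge13$ columns. For any $S\ge0$ real positions $s_1,\dots,s_S$ whose cyclic gaps exceed $10$, the pattern $y(s_1)+\dots+y(s_S)$ is the output of a stable equilibrium. These equilibria form an attracting set, and their energy depends only on $S$.
\item If no position is a multiple of $\frac12$, every inactive unit is strictly below threshold.
\end{enumerate}
\end{theorem}

An item consists of three interleaved parts, which we call legs. While one leg passes its activity three columns forward, a second offsets the change in total output. The third stays at rest and provides the stiffness that the saddles of Theorem~\ref{thm:lower} lack. The roles then rotate. A lone item needs at least five units by Theorem~\ref{thm:lower}, so ten is within a factor of two of the optimum.

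The columns can be dispensed with, at the expense of compactness.

\begin{corollary}[Weights that depend only on distance]\label{cor:kernel}
For every $\theta>0$ there is a kernel $w$ of finite range such that every sufficiently large ring with $W_{ij}=w(d_{ij})$ has an attracting closed path of stable equilibria that carries an item once round the ring. The item has at most twenty active units, spread over a distance independent of the ring size, and its energy is constant. Any collection of sufficiently separated items is also stable.
\end{corollary}

Table~\ref{tab:cost} compares the constructions with the Gaussian family.

\begin{table}[t]
\centering\small
\caption{Cost of holding one value. The first two rows are from Table 2 of \citet{PS2026}; their last column follows from Proposition~\ref{prop:gauss}.}
\label{tab:cost}
\begin{tabular}{@{}l c l@{}}
\toprule
Network & Active units & Stable positions\\
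\midrule
OCOS limit & 1 & finitely many\\
Wide Gaussian excitation & 15, 29 & finitely many\\
\midrule
Ring with three shared units (Theorem~\ref{thm:torus}) & 5 (optimal) & all\\
Local ring of columns (Theorem~\ref{thm:local}) & $\le10$ & all\\
Plain ring, scattered item (Corollary~\ref{cor:kernel}) & $\le20$ & all\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

\subsection{Which part of the price is unavoidable}

The central observation of \citet{PS2026}, that continuous items cost more than discrete ones, holds for all symmetric weights in the limit of exact continuity. A discrete item can be held by one unit, whereas a self-sustained continuous value cannot be held by four. The unavoidable cost is nevertheless small. It does not grow with the number of lattice sites, and each value after the first adds only two units.

\subsection{Margins and barriers}

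In the Gaussian simulations, the edge unit's margin predicted the input needed to move an item. Theorem~\ref{thm:local} shows that a positive margin does not itself create a barrier. At almost every position all inactive units have a positive margin, yet the item can go round the ring at constant energy. The next units reach threshold exactly as the units they replace fall silent. A threshold in $F$ is therefore compatible with the complete absence of a lattice barrier.

\subsection{Limitations}

Theorem~\ref{thm:lower} uses the symmetry of $W$ and the particular form of $F$. It concerns exact continua and gives no bound on how slowly a smaller item might drift. Our cost counts active units only. The constructions use strong, tuned weights, including self-inhibition, and do not have a centre--surround profile. The range of the kernel in Corollary~\ref{cor:kernel} is very large, and we have not tried to reduce it. Like other continuous attractors, these should be expected to become approximate under generic changes of the weights \citep{Sagodi2024}. Attraction is proved locally; loading by a cue and diffusion under noise are not analysed.

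\subsection{Future directions}

The least cost of a lone item in a locally connected ring of columns lies between five and ten, and its exact value is open. We also do not know whether a centre--surround kernel can support a localised, self-sustained, single-peaked item with no barrier. By Proposition~\ref{prop:gauss}, its weight matrix would need a vanishing principal minor.

\subsection{Conclusion}

In symmetric networks with the thresholded output $x/(1+x)$ and no excitatory input, holding $d$ continuous values stably takes exactly $2d+3$ active units. With positive tonic inhibition and tuned local weights, ten units per item suffice to hold well-separated items at arbitrary positions.

\appendix
\section{Proofs}\label{app:proofs}

Products and quotients of vectors are taken entrywise. The equilibria of \eqref{eq:model} form a semialgebraic set, and an equilibrium is determined by its active coordinates. We use three standard facts.
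\begin{itemize}[leftmargin=*]
\item A semialgebraic set is a finite union of connected analytic manifolds with analytic semialgebraic parametrisations. Its topological dimension is the largest of their dimensions \citep{BCR1998}.
\item The coordinates along an analytic semialgebraic arc are algebraic functions of the parameter. They therefore extend to meromorphic functions on a compact Riemann surface, where all their rational identities continue to hold.
\item If $\phi$ is real analytic near $p$, there are $c>0$ and $\nu\in(0,1)$ such that $\|\nabla\phi\|\ge c|\phi-\phi(p)|^\nu$ near $p$ \citep{Lojasiewicz1965}.
\end{itemize}

\subsection*{Lemma~\ref{lem:stab}}
Fix $y^*$ and put $\E^*=\E(y^*)$. The support $\A$ of any nearby $y$ contains that of $y^*$. Applying the \L{}ojasiewicz inequality to $\E$ on each of the finitely many subspaces $\R^\A$ gives
\begin{equation}\label{eq:loj}
\|\nabla_\A\E(y)\|\ge c\,|\E(y)-\E^*|^\nu,\qquad \A=\operatorname{supp}y,
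\end{equation}
for all $y$ near $y^*$. In particular, every equilibrium with output near $y^*$ has energy $\E^*$. Along a trajectory $y$ is locally Lipschitz. At almost every time, $\dot y_i=-z_i^2\partial_i\E$ for $i\in\A$ and $\dot y_i=0$ otherwise. Hence, near $y^*$,
\begin{equation}\label{eq:diss}
-\dot\E=\sum_{i\in\A}z_i^2(\partial_i\E)^2\ge c'\|\dot y\|\,\|\nabla_\A\E\|,
\end{equation}
and $y$ is constant on any time interval on which $\E$ is constant.

\emph{(a)} The first-order conditions for a minimum say that $F(x^*)=y^*$, so $x^*$ is an equilibrium. While $y$ stays near $y^*$ we have $\E\ge\E^*$, and \eqref{eq:loj} and \eqref{eq:diss} give $\|\dot y\|\le-C\frac{d}{dt}(\E-\E^*)^{1-\nu}$. The path of $y$ thus has length at most $C(\E(y(0))-\E^*)^{1-\nu}$. For a close enough start it never leaves the neighbourhood, and it converges. Since $\frac d{dt}(x-x^*)=-(x-x^*)+W(y-y^*)$, the state $x$ also stays close and converges. Its limit is an equilibrium, which has energy $\E^*$.

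\emph{(b)} Let $x^*$ be stable, with output $y^*$. If $H$ has a negative eigenvalue, arbitrarily small perturbations of the active units lower the energy. The resulting trajectory stays near $x^*$, and $\E$ is constant and below $\E^*$ on its $\omega$-limit set. A trajectory within that set has constant $y$, so it converges to an equilibrium. This equilibrium is near $x^*$ and has energy below $\E^*$, contradicting \eqref{eq:loj}. \qed

\subsection*{Proposition~\ref{prop:gauss}}
An infinite set of equilibria contains a non-constant analytic semialgebraic arc with a fixed active set. On its Riemann surface,
\[
1/z_i=\kappa+\sum_{j\in\A}W_{ij}(1-z_j)\qquad(i\in\A).
\]
Some $z_i$ is non-constant and so has a pole. Let $B$ be the set of all $i$ for which $z_i$ has a pole at that point. The equations for $i\in B$ show that $W_{BB}z_B$ is bounded near the point, although $z_B$ is not. Hence $\det W_{BB}=0$.

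For \eqref{eq:gauss}, choose a positive integer $n$ that makes $n/2\RF^2$ and, if $\sigma_e>0$, $n/2\sigma_e^2$ integers. The entries of $W$ are rational functions of $q=e^{-1/n}$ with rational coefficients. At $q=0$ these functions give $W=\alpha I$, so no principal minor is the zero function. Since $e^{-1/n}$ is transcendental, none vanishes there. \qed

\subsection*{Theorem~\ref{thm:lower}}
Consider a $d$-dimensional continuum of cost $k$. The set of equilibria with at most $k$ active units is semialgebraic and has dimension at least $d$. In case (b), Lemma~\ref{lem:stab} shows that the same is true of its subset with $H\succeq0$. We thus obtain a connected analytic semialgebraic $d$-manifold $X$ of equilibria with a fixed active set $\A$, where $|\A|\le k$, and with $H\succeq0$ on $X$ in case (b). From now on, vectors and matrices are restricted to $\A$. Write $u=1/z=\one+x$, so that
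\begin{equation}\label{eq:eq}
u-\kappa\one=W(\one-z)\qquad\text{on }X.
\end{equation}

\emph{Step 1: the conserved quantities.} The energy is constant on $X$, because its gradient in the active coordinates vanishes there. Using $y^\top Wy=\sum_iy_i(x_i+\theta)$ and $x_iy_i=x_i-y_i$, we find
\[
\E=\ln f-\tfrac12h+\tfrac12\theta|\A|,
\]
with $f$ and $h$ as in \eqref{eq:conserved}. On the Riemann surface of any analytic semialgebraic arc in $X$ we therefore have $df/f=dh/2$. The right side has no residues, so $f$ has neither zeros nor poles and is constant. Such arcs join nearby points of $X$. Hence $f$ and $h$ are constant on $X$.

\emph{Step 2: identities at a generic point.} Let $J$ be the set of units whose output is not constant on $X$. Let $\pi_i=d\ln z_i$, regarded as a linear form on the tangent spaces of $X$. Each condition $\pi_i=0$, $\pi_i\wedge\pi_j=0$ or $\pi_i+\pi_j=0$ either holds throughout $X$ or fails on a dense open set. After shrinking $X$, each holds everywhere or nowhere. In particular, $\pi_i\ne0$ exactly when $i\in J$.

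Fix $z^\circ\in X$. Put $r=z/z^\circ$ and $\rho=\ln r$, and define the symmetric matrix
\[
K=\diag(z^\circ)\,H(z^\circ)\,\diag(z^\circ)=I-\diag(z^\circ)\,W\diag(z^\circ).
\]
On $X$ we have
\begin{equation}\label{eq:ident}
\sum_i\rho_i=0,\qquad \sum_ir_i=\sum_i1/r_i,\qquad K(r-\one)=r+1/r-2\cdot\one .
\end{equation}
The first identity says that $f$ is constant. For the second, symmetry of $W$ and \eqref{eq:eq} give
\[
0=(\one-z^\circ)^\top(u-\kappa\one)-(\one-z)^\top(u^\circ-\kappa\one)=h(z)-h(z^\circ)+\sum_i(r_i-1/r_i).
\]
For the third, multiply $u-u^\circ=-W(z-z^\circ)$ entrywise by $z^\circ$ to get $1/r-\one=(K-I)(r-\one)$.

Let $T\subset\R^J$ be the tangent space at $z^\circ$ in the coordinates $\rho$. Let $V\supset T$ be the span of the vectors $r-\one$ over $X$, and let $\C=KV$. By \eqref{eq:ident}, $\C\subset\R^J$ is the span of the vectors $\cosh\rho-\one$. Along a curve $\rho=t\xi+t^2\eta+O(t^3)$ in $X$,
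\[
K(r-\one)=2(\cosh\rho-\one)=t^2\xi^2+2t^3\xi\eta+O(t^4).
\]
Thus $K\xi=0$, and both $\xi^2$ and $\xi\eta$ lie in $\C$. Symmetry of $K$ and polarisation now give
\begin{equation}\label{eq:second}
KT=0,\qquad \C\perp T,\qquad \xi\,(T+\R\eta)\subset\C .
\end{equation}

\emph{Step 3: counting dimensions.} Choose $\xi\in T$ with no zero entry in $J$, and a curve as above. In the coordinates $\rho$, the Hessian of $h$ is $\diag(u_i-\kappa z_i)$. It is positive definite, because $u_i>1>\kappa z_i$. Since $h$ is constant on $X$,
\[
\nabla h\perp T\qquad\text{and}\qquad \nabla h\cdot\eta=-\tfrac12\,\xi^\top(\nabla^2h)\,\xi<0 .
\]
Hence $\eta\notin T$, and \eqref{eq:second} gives $\dim\C\ge d+1$.

Next we show that $V\ne\R^J$. The second identity in \eqref{eq:ident} and the constancy of $h$ imply, respectively,
\[
\one^\top(2I-K)v=0\qquad\text{and}\qquad (u^\circ)^\top(K-I)v=\kappa\,(z^\circ)^\top v\qquad(v\in V).
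\]
Suppose that $V=\R^J$. Then $K$ maps $\R^J$ into itself, so by symmetry the first equation gives $K\one_J=2\cdot\one_J$, where $\one_J$ is the indicator vector of $J$. The second equation with $v=\one_J$ becomes $\sum_{i\in J}(u_i^\circ-\kappa z_i^\circ)=0$, which is impossible. As $K$ annihilates $T\subset V$, it follows that
\begin{equation}\label{eq:count}
d+1\le\dim\C\le\dim V-d\le|J|-1-d .
\end{equation}
Thus $|J|\ge2d+2$, proving (a). Steps 2 and 3 use only analyticity, \eqref{eq:eq} and the constancy of $f$ and $h$. They therefore also show that at least four units vary along any non-constant analytic curve in $X$.

\emph{Step 4: equality forces pairs.} For (b), suppose that $k\le2d+2$. Then $J=\A$ has $2d+2$ elements, and equality holds throughout \eqref{eq:count}. So for every $\xi\in T$ without zero entries, $\C=\xi(T+\R\eta)$, where $\eta$ depends on $\xi$. The first identity in \eqref{eq:ident} shows that $T+\R\eta\perp\one$. Hence $\sum_ic_i/\xi_i=0$ for all $c\in\C$. Fix $\zeta\in T$ without zero entries and take $c=\zeta^2$. Then
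\begin{equation}\label{eq:partial}
\sum_i\frac{\zeta_i^2}{\pi_i(\xi)}=0
\end{equation}
as a rational function of $\xi\in T$.

Divide the units into classes with proportional forms $\pi_i$. Within a class, $\pi_i=\zeta_i\varphi$ for a common form $\varphi$, and the class contributes $(\sum\zeta_i)/\varphi$ to \eqref{eq:partial}. Reciprocals of pairwise non-proportional linear forms are linearly independent, since their poles lie on different hyperplanes. So $\sum\zeta_i=0$ over each class, and each class has at least two members. The forms $\pi_i$ span the dual of $T$. There are therefore either $d$ or $d+1$ classes.

If there are $d+1$ classes, each is a pair with $\pi_i+\pi_j=0$. If there are $d$ classes, their forms are a basis of the dual at every point of $X$. For each class, the common kernel of the other classes is then an analytic line field. Only that class varies along its integral curves, so by Step 3 the class has at least four members. Thus $4d\le2d+2$, which leaves $d=1$ and four units. Now $\sum_i\zeta_i=0$, and $\C\perp T$ gives
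\[
0=\sum_{i=1}^4\zeta_i^3=-3(\zeta_1+\zeta_2)(\zeta_1+\zeta_3)(\zeta_2+\zeta_3).
\]
In this case too, the units form $d+1$ pairs with $\pi_i+\pi_j=0$. By the choice made in Step 2, these relations hold throughout $X$.

\emph{Step 5: the paired state is a saddle.} Let $P$ be the permutation matrix that exchanges the members of each pair. Then $1/r=Pr$ on $X$, so $K=I+P$ on $V$ by \eqref{eq:ident}. Both $\C$ and the range of $I+P$ have dimension $d+1$, so they coincide. Write $x$ and $y$ for the activations and outputs at $z^\circ$. Choose $v\in V$ with $Kv=(I+P)v=(I+P)x$. Then
\[
x^\top Kv=v^\top Kv=x^\top(I+P)x .
\]
Since $z^\circ x=y$, we also have $x^\top Kx=\|x\|^2-y^\top Wy$. Therefore
\[
(x-v)^\top K(x-v)=-y^\top Wy-x^\top Px=-\sum_iy_i(x_i+\theta)-x^\top Px<0 .
\]
This contradicts $H\succeq0$, so $k\ge2d+3$. \qed

\subsection*{Lemma~\ref{lem:exchange}}
Bonferroni's inequality gives $Z_G\le1-\sum_iy_i+\sum_{\{i,j\}}y_iy_j$, with equality when at most two outputs are non-zero. Hence
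\[
R_\beta(G)\ge-\ln Z_G+\beta Z_G-\beta=1-\beta+\ln\beta+\psi(\beta Z_G).\qquad\qed
\]

\subsection*{Theorem~\ref{thm:torus} and Corollary~\ref{cor:input}}
Call the shared units $p$, $q$ and $0$. In the stated ring patterns $z_iz_{i+1}=1/4$, so each ring has total output in $[3/4,1]$. On the branch
\begin{equation}\label{eq:branch}
z_pz_q=m^{-2},\qquad y_p>y_q>0,
\end{equation}
the sum $y_p+y_q$ takes each value in $(1-m^{-2},\,2-2/m)$ exactly once. This interval has length $(1-1/m)^2$. Choose $m>1$ with $(m^2-\kappa)(1-1/m)^2>d(4-\kappa)/4$, and put
\[
\Sigma=(4-\kappa)\sum_{\text{ring units}}y_i+(m^2-\kappa)(y_p+y_q).
\]
There is then a number $\Sigma^*>0$ such that, for every choice of the $d$ positions, exactly one point of \eqref{eq:branch} gives $\Sigma=\Sigma^*$. That point depends continuously on the positions.

Choose $x_0^*>0$ so large that, with $y_0^*=F(x_0^*)$,
\begin{equation}\label{eq:hub}
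(x_0^*)^2-y_0^*(x_0^*+\theta)-2\Sigma^*>0,
\end{equation}
and define $\omega$ by $\omega y_0^*=x_0^*+\theta-2\Sigma^*/y_0^*$. For example, when $d=\theta=1$ one may take $m=3$, $\Sigma^*=14$ and $x_0^*=7$.

Let $Q_1$ be the sum of $y_iy_j$ over unordered adjacent pairs within the rings, and $Q_2$ the corresponding sum over distinct non-adjacent pairs within the rings. Define the symmetric matrix $W$ by
\[
-\tfrac12y^\top Wy=4Q_1+8Q_2+m^2y_py_q+\frac{\Sigma^2}{2\Sigma^*}-\frac{2y_0\Sigma}{y_0^*}-\frac\omega2y_0^2 .
\]
It has the properties in (a). The energy is
\[
\E=\sum_{\text{rings }G}R_4(G)+4Q_2+R_{m^2}(\{p,q\})+\Gamma(\Sigma,y_0),
\]
where
\[
\Gamma=\Sigma+\frac{\Sigma^2}{2\Sigma^*}-\frac{2y_0\Sigma}{y_0^*}-\ln z_0-\kappa y_0-\frac\omega2y_0^2 .
\]
At $(\Sigma^*,y_0^*)$ the gradient of $\Gamma$ vanishes and $\Gamma_{\Sigma\Sigma}=1/\Sigma^*>0$. The Hessian determinant there is the left side of \eqref{eq:hub} divided by $\Sigma^*(y_0^*)^2$. So this point is a strict local minimum of $\Gamma$.

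By Lemma~\ref{lem:exchange}, the other terms reach their joint minimum exactly when $Q_2=0$, every ring has $4Z_G=1$, and $m^2z_pz_q=1$. As $M\ge4$, the condition $Q_2=0$ confines each ring's activity to two adjacent units. The ring patterns that meet these conditions are precisely the stated ones, which form a circle.

The ring patterns, together with \eqref{eq:branch}, $\Sigma=\Sigma^*$ and $y_0=y_0^*$, thus define a $d$-torus. The energy is constant on it and strictly larger at all other nearby outputs. Lemma~\ref{lem:stab}(a) gives (b), and Theorem~\ref{thm:lower} gives optimality.

For the corollary, a constant input cancels in $u-u^\circ$. So the third identity in \eqref{eq:ident} still holds, and with it $KT=0$ and $\xi T\subset\C$. Hence $d\le\dim\C\le|J|-d$, which gives $|J|\ge2d$. Conversely, take the $d$ rings alone, with $-\frac12y^\top Wy=4Q_1+8Q_2$ and input $3$ to every unit. Then $\E=\sum_GR_4(G)+4Q_2$. Its minima form a $d$-torus with at most $2d$ active units, and they are stable by Lemma~\ref{lem:stab}(a). \qed

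\subsection*{Theorem~\ref{thm:local}}
Choose $\beta=m^2$, with $m>1$, so large that
\begin{equation}\label{eq:beta}
(\beta-1)^2>36(\beta-\kappa),
\end{equation}
and put $\bar y=1-1/\beta$. The value $\beta=49$ serves for all $\theta<16$.

Column $n\in\mathbb Z$ has units $a_n,b_n,a'_n,b'_n$. Divide the units into six \emph{groups} $G_c$, indexed modulo $6$, by
\[
a_n,a'_n\in G_n,\qquad b_n,b'_n\in G_{n+3}.
\]
For $r$ modulo $3$, \emph{leg} $r$ consists of the columns $n\equiv r$. It is the union of two groups. For an output pattern of finite support, set
\[
Y=\sum_iy_i,\qquad \ell_r=\sum_{n\equiv r\ (\mathrm{mod}\ 3)}\Big(y(a_n)+\frac{y(b'_n)}m\Big).
\]
Call leg $r$ \emph{balanced} if $\ell_r=\bar y$ and both its groups satisfy $\beta Z_G=1$. Its \emph{surplus} is its total output minus $2\bar y$.

\emph{Step 1: balanced legs.} We use three kinds.
\begin{description}[leftmargin=1.2em,font=\normalfont\itshape]
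\item[Rest at $n$.] Only $a_n$ and $b_n$ are active, each with $z=1/\beta$. The surplus is zero.

\item[Stride from $n-3$ to $n$.] The support lies in $\{a_{n-3},b_{n-3},a_n,b_n\}$. The balanced states are exactly
\[
z(a_{n-3})=t,\quad z(a_n)=t',\quad z(b_n)=\frac1{\beta t},\quad z(b_{n-3})=\frac1{\beta t'},
\]
with $t+t'=1+1/\beta$ and $1/\beta\le t\le1$. They lead from rest at $n-3$ to rest at $n$. The surplus is $1+1/\beta-(1/t+1/t')/\beta$. It is concave in $t$, vanishes at both ends, and has maximum $D_1=(\beta-1)^2/(\beta(\beta+1))$.

\item[Crouch at $n$.] The support lies in column $n$. The balanced states satisfy
\[
z(b'_n)=t,\quad z(b_n)=\frac1{\beta t},\quad z(a_n)=\frac1\beta+\frac{1-t}m,\quad z(a'_n)=\frac1{\beta z(a_n)},
\]
and we use those with $1/m<t\le1$. The value $t=1$ is rest. As $t$ falls to $1/m$, $z(a_n)$ rises to $1/m$. A pair's total output, $2-z-1/(\beta z)$, increases strictly as $z$ moves towards $1/m$. So the surplus increases strictly and covers $[0,D_2)$, where $D_2=2(1-1/m)^2$.
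\end{description}
We have $D_1/D_2=(m+1)^2/(2m^2+2)<1$. Fix $D\in(D_1,D_2)$, and put $Y^*=6\bar y+D<8$.

\emph{Step 2: the patterns.} For $s\in[n,n+1]$, one leg rests at $n-2$. The other two move as follows.
\begin{itemize}[leftmargin=*]
\item On $[n,n+\frac12]$, one leg strides from $n-3$ to $n$, with $t$ affine in $s$. If its surplus is $\sigma$, the other crouches at $n-1$ with surplus $D-\sigma>0$.
\item On $[n+\frac12,n+1]$, the first leg crouches at $n$, with surplus $\sigma$ rising linearly from $0$ to $D$. The other crouches at $n-1$ with surplus $D-\sigma$.
\end{itemize}
These half-steps agree at their endpoints and define a continuous family $y(s)$. Throughout, all legs are balanced, $Y=Y^*$, and each group has at most two active units.

A unit is active exactly when $s$ lies in its \emph{lifetime}, which is
\[
\big(n,\,n+\tfrac72\big)\ \text{ for }a_n,b_n,\qquad\big(n+\tfrac12,\,n+2\big)\ \text{ for }a'_n,b'_n .
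\]
Inside a half-step ten units are active. The support identifies the half-step or endpoint, and within a half-step $t$ or $\sigma$ identifies $s$. This proves injectivity and (a).

\emph{Step 3: the weights.} Define a symmetric array $W^0$ by
\[
-\tfrac12y^\top W^0y=\beta\sum_c\sum_{\{i,j\}\subset G_c}y_iy_j-\frac{\beta-\kappa}{2Y^*}Y^2+\frac{(\beta-1)^2}2\sum_r\Big(\frac Y{Y^*}-\frac{\ell_r}{\bar y}\Big)^2 .
\]
It is invariant under column shifts and takes finitely many values. Let $L=\max_{i,j}|W^0_{ij}|+\beta^2$. Call two units \emph{compatible} if their lifetimes intersect. Compatible units are at most three columns apart. Set
\[
W_{ij}=\begin{cases}W^0_{ij},&i,j\text{ compatible (including }i=j),\\-L,&i,j\text{ incompatible and at most six columns apart},\\0,&\text{otherwise}.\end{cases}
\]

Fix $s$ and write $y^*=y(s)$ and $n=\lfloor s\rfloor$. Let $U$ be the set of units whose closed lifetime contains $s$. It lies in columns $n-3,\dots,n$, and it equals the active set unless $s$ is a multiple of $\frac12$.

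\emph{Step 4: units outside $U$ are below threshold.} Let $j\notin U$. If $j$ is compatible with no active unit, then $(Wy^*)_j\le0<\theta$. Otherwise $j$ is within six columns of every active unit.

In that case $j$ is also incompatible with some active unit. Indeed, suppose its lifetime begins after $s$. Some lifetimes end at the first multiple of $\frac12$ greater than $s$, and the units concerned are active at $s$ and incompatible with $j$. The case of a lifetime that ends before $s$ is symmetric. The squared terms in $W^0$ vanish at $y^*$, so, with $G$ the group of $j$,
\begin{equation}\label{eq:margin}
(Wy^*)_j<(W^0y^*)_j=\beta-\kappa-\beta\sum_{i\in G}y_i^*\le\beta-\kappa-\beta(1-Z_G)=\theta .
\end{equation}
In both cases $\partial_j\E(y^*)>0$. Near $y^*$, setting any non-zero outputs outside $U$ to zero therefore strictly lowers the energy. It remains to consider $y$ supported in $U$.

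\emph{Step 5: the resting leg makes $y^*$ a minimum.} Put $\delta=Y/Y^*-1$ and $\delta_r=\ell_r/\bar y-1$. Let $Q$ be the sum of $y_iy_j$ over unordered incompatible pairs in $U$, and define
\[
\Psi=\sum_c\psi(\beta Z_{G_c})+\frac{(\beta-1)^2}2\sum_r(\delta-\delta_r)^2+\beta^2Q\ \ge\ 0 .
\]
On incompatible pairs in $U$ we have $W_{ij}\le W^0_{ij}-\beta^2$. Also $Y-Y^2/2Y^*=\frac12Y^*(1-\delta^2)$. Lemma~\ref{lem:exchange}, which holds with equality at $y^*$, now gives
\begin{equation}\label{eq:excess}
\E(y)-\E(y^*)\ge\Psi-\tfrac12(\beta-\kappa)Y^*\delta^2 .
\end{equation}
Here $\E(y^*)=6(1-\beta+\ln\beta)+\frac12(\beta-\kappa)Y^*$, which does not depend on $s$.

We claim that some leg $r$ meets $U$ in a pair $a_k,b_k$ and at most two other units, whose total output $\varepsilon$ satisfies $\varepsilon^2\le Q$. If $s>n$, take $k=n-2$, for which there are no other units. If $s=n$, the choice $k=n-2$ has the other units $a'_{n-2},b'_{n-2}$, and the choice $k=n-3$ has the other units $a_n,b_n$. Each unit of the first pair is incompatible with each unit of the second. So $Q$ is at least the product of the two totals, and we take the choice with the smaller total.

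Let $Z$ be the product $Z_G$ for the group of $a_k$. Both $Z$ and $1-\ell_r$ lie in $[z(a_k)-\varepsilon,\,z(a_k)]$. Moreover $\beta(1-\ell_r)-1=-(\beta-1)\delta_r$. Hence
\[
(\beta-1)|\delta|\le(\beta-1)|\delta-\delta_r|+|\beta Z-1|+\beta\varepsilon .
\]
Near $y^*$ we have $|\beta Z-1|\le\frac12$, and so $(\beta Z-1)^2\le3\psi(\beta Z)$. Squaring and applying the Cauchy--Schwarz inequality gives $(\beta-1)^2\delta^2\le9\Psi$. With $Y^*<8$, \eqref{eq:excess} becomes
\[
\E(y)-\E(y^*)\ge\Big(1-\frac{36(\beta-\kappa)}{(\beta-1)^2}\Big)\Psi .
\]
The coefficient is positive by \eqref{eq:beta}, so $y^*$ is a local minimum.

Suppose that a nearby $y$ has the same energy. Then $\Psi=0$, and hence $\delta=0$. So all legs are balanced, and their surpluses add up to $D$. If $s$ is a multiple of $\frac12$, the condition $Q=0$ silences either the two units whose lifetime begins at $s$ or the two whose lifetime ends there. In every case the support lies within the ten units of one half-step. By closeness to $y^*$, any crouch has $t>1/m$. Step 1 then shows that $y=y(s')$ for some $s'$ near $s$.

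\emph{Step 6: several items.} Regard a pattern on the ring as an $M$-periodic pattern on the chain. When all gaps exceed $10$, the sets $U$ of different items, including periodic copies, are at least seven columns apart. No weights connect them, so the energy of a ring pattern supported in their union is the sum of the separate energies.

A unit outside all these sets is compatible with active units of at most one item. That item gives it input below $\theta$ by Step 4, and every other item gives non-positive input. Steps 4 and 5 therefore show that $\sum_iy(s_i)$ is a local minimum, and that nearby outputs of equal energy have the same form. Lemma~\ref{lem:stab}(a) proves (b). Part (c) follows because the active set is then the union of the sets $U$. \qed

\subsection*{Corollary~\ref{cor:kernel}}
\emph{Equal self-weights.} Take two copies, marked $+$ and $-$, of the chain in Theorem~\ref{thm:local}, and let both carry the pattern $y(s)$. Choose $w_0<\min_iW_{ii}$ and add
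\[
\tfrac12\sum_i(W_{ii}-w_0)(y_i^+-y_i^-)^2
\]
to the sum of their energies. All self-weights become $w_0$, and the only weights between the copies join each unit to its twin. Lifetimes and compatibility are defined as before.

\emph{The kernel.} The copy, the type of unit and the column number modulo $4$ define $32$ classes. Number them $c=2,\dots,33$. Assign the unit of class $c$ in column $n$ to the site $10^c+\lfloor n/4\rfloor$ of $\mathbb Z$. Increasing $s$ by $4$ then shifts the pattern by one site.

We use the following uniqueness property. If $\sum_{c\ge2}k_c10^c+o=0$, with integers $|k_c|\le3$ and $|o|\le50$, then $o$ and all the $k_c$ are zero.

Distinct compatible units have different classes, and their sites differ by $10^c-10^{c'}+o$ with $|o|\le1$. By uniqueness, this difference determines the pair up to shifts by multiples of four columns. Call its absolute value a \emph{used} distance, and let $w$ at that distance be the weight of the pair. Let $\Delta$ be the largest used distance. Put $w(0)=w_0$, put $w=-L'$ at the remaining distances in $[1,2\Delta]$, and put $w=0$ beyond. Here $L'$ is at least $L$ and at least three times the magnitude of every weight at a used distance.

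\emph{Inactive sites.} By shift invariance we may assume $4\le s<8$. The units of $U$ in the two copies then occupy distinct sites $10^c+o$ with $o\in\{0,1\}$. Call a site \emph{labelled} if it equals $10^c+o$ with $|o|\le2$, and identify it with the unit of class $c$ having $\lfloor n/4\rfloor=o$. By uniqueness, two distinct labelled sites are at a used distance exactly when their units are compatible.

Consider a site outside both copies of $U$. If it is at a used distance from no active site, its input is non-positive. Otherwise it lies within $2\Delta$ of all active sites, and there are two cases.

If the site is labelled, its own copy gives it input below $\theta$, by \eqref{eq:margin}. The other copy gives non-positive input, because its twin is inactive.

If the site is not labelled, it is at a used distance from at most three active sites. To see this, note that each such active site, of class $c$, expresses it as $10^c+10^{c'}-10^{c''}+o$ with $|o|\le2$. By uniqueness, all these expressions have the same coefficients of the powers $10^2,\dots,10^{33}$, and at most three of those coefficients are non-zero. Active sites have distinct classes. Among any four of them, one would therefore have a class $c$ with zero coefficient. That forces $c''=c$ and makes the site labelled, a contradiction. The remaining active sites have total output at least $2Y^*-3>1$, since \eqref{eq:beta} implies $\beta>37$. The choice of $L'$ thus makes the net input non-positive.

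\emph{Stability.} All sites outside the two copies of $U$ are strictly below threshold. For patterns supported in those copies, the energy is at least the sum of the two chain energies and the added squares, with equality along the path. Step 5 of the preceding proof shows that each point of the path is a local minimum. It also shows that a nearby pattern of equal energy has both copies on the path, and the added squares force their positions to agree.

On a sufficiently large ring the same holds for any items whose sites are more than $4\Delta$ apart, because no site is connected to two of them. Lemma~\ref{lem:stab}(a) completes the proof. \qed

\end{document}
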